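# Slow cooling can reverse the competition between collective and individual dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the block version of Schelling's model, the low-noise stationary state is optimal for cooperative agents and overcrowded for selfish ones. We ask which state is actually reached when the noise is lowered gradually, over a time that exceeds a large power of the block size but is not exponential in it. We solve this problem for a city with sufficiently many blocks. For every smooth utility with a single nondegenerate peak, and for mean densities in an interval just below the preferred density, selfish agents end at the collective optimum. Any positive degree of cooperativity gives a strictly lower utility. For suitable utilities and densities, full cooperation loses almost all the utility that selfish agents obtain.

socioeconomy | statistical physics | segregation | metastability

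Individuals who pursue their own interest may produce a collective state that none of them wants [1]. Grauwin, Bertin, Lemoy and Jensen [2] made this effect exactly computable in a city divided into blocks. Their stationary state maximizes a potential, which at low noise reduces to the collective utility only for fully cooperative agents. Later work found that a few altruists can be enough to remove the overcrowding caused by selfish agents [3, 4]. However, reaching the stationary state requires whole blocks to be emptied or refilled against the wishes of the agents, and this is very rare in large blocks. Here we keep the model unchanged and lower the noise slowly, without waiting for such events. In a suitable range of densities, blocks are then abandoned just fast enough to keep the others marginally stable. At vanishing noise, selfish agents make a block marginally stable precisely at their preferred density, so they reach the optimum. Cooperative agents also stabilize blocks that are too sparse, and remain trapped in them.

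## Model

The city has $Q$ blocks of $H$ cells, with densities $\rho_q$. Initially, each cell is occupied independently with probability $\rho_0\in(0,1)$. An agent in block $q$ has utility $u(\rho_q)$, where $u\in C^4[0,1]$, and $U$ is the sum of all utilities.

Each pair formed by an agent and a vacant cell of another block is examined at rate $1/(QH)$. As in [2], the move is accepted with probability $\sigma(\mathcal C/T)$, where

$$\sigma(z)=\frac1{1+e^{-z}},\qquad \mathcal C=\Delta u+\alpha(\Delta U-\Delta u).$$

A *protocol* is a pair of Lipschitz functions $T(\theta)>0$ and $\alpha(\theta)\in[0,1]$ of $\theta\in[0,1]$. It is run over a time $\tau$, with $\theta=t/\tau$. Our main case is *cooling*: $\alpha$ is fixed, and $T$ decreases from a high value to $T_1$.

We use three functions:

$$v=u+\alpha\rho u',\qquad \mu=v-T\ln\frac{\rho}{1-\rho},\qquad \Theta=\rho(1-\rho)v'.$$

The function $v$ is the effective utility felt by the agents, used in [3] for $\alpha=1$. The function $\mu$ is the derivative of the block potential of [2]. Since $\mu'=(\Theta-T)/[\rho(1-\rho)]$, a density is locally stable when $\Theta<T$.

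## Block densities under slow cooling

We call a protocol *admissible* if there is a $\theta_0\in(0,1]\cup\{\infty\}$ such that:

- for $\theta<\theta_0$, we have $\Theta(\rho_0)<T$;
- for $\theta\ge\theta_0$, the equation $\Theta=T$ has exactly two roots $s_-<s_+$, both simple, and $s_-\le\rho_0\le s_+$.

In the second stage, $\mu$ increases on $[s_-,s_+]$ and decreases elsewhere. Define $a_*<s_-$ and $b_*>s_+$ by $\mu(a_*)=\mu(s_+)$ and $\mu(b_*)=\mu(s_-)$.

A fraction $p\in[0,1]$ of blocks at density $a\le s_-$ is in balance with the other blocks, at density $b\ge s_+$, when

$$\mu(a)=\mu(b)=:\lambda,\qquad pa+(1-p)b=\rho_0. \tag{1}$$

Both $a$ and $b$ decrease with $\lambda$. Hence (1) has a solution, which is unique, exactly when $p_-\le p\le p_+$, where

$$p_-=\frac{s_+-\rho_0}{s_+-a_*},\qquad p_+=\frac{b_*-\rho_0}{b_*-s_-}.$$

We now define the fraction $P(\theta)$ selected by the dynamics. Up to $\theta_0$, it equals $0$ if $\rho_0=s_+(\theta_0)$ and $1$ if $\rho_0=s_-(\theta_0)$. Afterwards, it stays in $[p_-,p_+]$ and moves only when an endpoint pushes it. Precisely, $P$ is continuous, nonincreasing on intervals where $P>p_-$, and nondecreasing on intervals where $P<p_+$. These conditions determine $P$ uniquely: it is the play operator of hysteresis theory [5].

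**Theorem 1.** *For every $u$, $\rho_0$ and admissible protocol, there is a constant $K$ with the following property. Suppose that*

$$H\ge K,\qquad H^K\le\tau\le e^{H/K},\qquad Q\ge\tau^5.$$

*Then, with probability at least $1-1/\tau$, for all $t\le\tau$ and all $\psi\in C^2[0,1]$,*

$$\Big|\frac1Q\sum_q\psi(\rho_q(t))-P\psi(a)-(1-P)\psi(b)\Big|\le K\|\psi\|_{C^2}\Big(\frac{\ln\tau}{H}\Big)^{1/3}.$$

*Here $a,b$ solve (1) with $p=P(t/\tau)$. Before $\theta_0$, the expression $P\psi(a)+(1-P)\psi(b)$ means $\psi(\rho_0)$.*

We first draw the consequences for the agents, and then give the proof.

## Collective utility

Consider the mean utility per agent at the end of a cooling. Let $H\to\infty$ with $\tau\ge H^K$, $\ln\tau=o(H)$ and $Q\ge\tau^5$, and then let $T_1\to0$. We denote the limit in probability by $U_{\rm cool}(\alpha)$. At each $T_1$, both $\tau$ and $Q$ may be polynomial in $H$.

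We say that $u$ is *peaked* at $\rho^*\in(0,1)$ if $u'>0$ on $[0,\rho^*)$, $u'<0$ on $(\rho^*,1]$ and $u''(\rho^*)<0$. We write $v_\alpha$ for $v$ when $\alpha$ matters.

**Theorem 2.**

*(i) Let $u$ be peaked at $\rho^*$. There is a $\rho_1<\rho^*$ such that, for all $\rho_0\in(\rho_1,\rho^*)$ and $\alpha\in[0,1]$,*

$$U_{\rm cool}(\alpha)=u(\rho_f),\qquad \rho_f=\min\{\rho\ge\rho_0:\ v_\alpha'(\rho)\le0\}. \tag{2}$$

*This function of $\alpha$ is nonincreasing. It equals $\max u$ at $\alpha=0$ and is strictly smaller for every $\alpha>0$.*

*(ii) For $u=4\rho(1-\rho)$, formula (2) holds for all $\rho_0\in[1/4,1/2)$.*

*(iii) There are nonnegative peaked utilities and densities $\rho_0$ for which $U_{\rm cool}(0)=\max u$, while $U_{\rm cool}(1)/\max u$ is arbitrarily small.*

For the parabola of (ii), with $1/4\le\rho_0\le1/3$, we can compare (2) with the stationary utility at $T\to0$. By [2], the stationary density of occupied blocks maximizes $\rho^{-1}\int_0^\rho v$, and so equals $3(1+\alpha)/(4+8\alpha)$. We obtain

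$$U_{\rm stat}=1-\frac{(1-\alpha)^2}{4(1+2\alpha)^2},\qquad U_{\rm cool}=1-\frac{\alpha^2}{(1+2\alpha)^2}.$$

Cooperation raises the first from $3/4$ to $1$, and lowers the second from $1$ to $8/9$.

**A criterion.** If $v_\alpha'(\rho_0)\le0$, then $\theta_0=\infty$. The city stays uniform and (2) holds.

Suppose instead that $v_\alpha$ is peaked at $\rho_\alpha>\rho_0$, and that cooling is admissible with $\rho_0=s_+(\theta_0)$. Suppose also that

$$a_*(\rho_\alpha-\rho_0)\le\rho_0(\rho_\alpha-s_+)\qquad\text{for }0<T\le\Theta(\rho_0). \tag{3}$$

This inequality is equivalent to $p_-\le1-\rho_0/\rho_\alpha$. Since $P$ starts at $0$ and rises only when pushed by $p_-$,

$$p_-\le P\le1-\rho_0/\rho_\alpha. \tag{4}$$

As $T\to0$, we have $s_+\to\rho_\alpha$ and $a_*\le a\le s_-\to0$. The two bounds in (4) therefore meet, and (1) gives $b\to\rho_\alpha$. The sparse blocks house a vanishing share of the agents, so (2) holds again.

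**Proof of (i).** Being peaked is an open condition in $C^2$, so $v_\alpha$ is peaked for $\alpha$ in some interval $[0,\alpha_0]$. Moreover, $v_\alpha'(\rho^*)=\alpha\rho^*u''(\rho^*)$. For $\rho_1$ close to $\rho^*$, this gives $v_\alpha'(\rho_0)<0$ for all $\alpha\ge\alpha_0$, which settles these values of $\alpha$.

The following estimates are uniform in $\alpha\le\alpha_0$. For small $T$, the equation $\Theta=T$ has exactly two roots, both simple, with $s_-\to0$ and $s_+\to\rho_\alpha$. Since $\Theta$ is Lipschitz and vanishes at $\rho_\alpha$, we have $\rho_\alpha-s_+\ge cT$. On the other hand,

$$T\ln\frac{1-a_*}{a_*}=v(s_+)-v(a_*)+T\ln\frac{1-s_+}{s_+}. \tag{5}$$

The right side tends to $v(\rho_\alpha)-v(0)>0$, so $a_*\le e^{-c/T}$. Thus, below some temperature $T_*$, we have $s_-<\rho^*/2$ and the inequality in (3) holds for all $\rho_0\ge\rho^*/2$. As $\Theta(\rho^*)\le0$, we can choose $\rho_1\ge\rho^*/2$ so that $\Theta(\rho_0)<T_*$. The criterion then gives (2).

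Clearly $\rho_f(0)=\rho^*$, while $\rho_f(\alpha)<\rho^*$ for $\alpha>0$. Below $\rho^*$ we have $u'>0$, so the inequality $v'_\alpha=u'+\alpha(u'+\rho u'')\le0$ persists when $\alpha$ increases. Hence $\rho_f$ and $u(\rho_f)$ are nonincreasing. ∎

**Proof of (ii).** Here

$$\rho_\alpha=\frac{1+\alpha}{2+4\alpha},\qquad \Theta=8(1+2\alpha)\,\rho(1-\rho)(\rho_\alpha-\rho).$$

Only the case $\rho_0<\rho_\alpha$ needs attention, and we have $\rho_0\ge1/4\ge\rho_\alpha/2$. The function $\Theta$ is strictly log-concave on $(0,\rho_\alpha)$, with $\Theta'<0$ on $[\rho_\alpha/2,\rho_\alpha]$. Cooling is therefore admissible, with $\rho_0=s_+(\theta_0)$.

Since $\Theta(\rho_\alpha-s_+)\ge\Theta(s_+)$, we get $a_*<s_-\le\rho_\alpha-s_+$. Together with $\rho_\alpha-\rho_0\le\rho_0$, this gives (3). ∎

**Proof of (iii).** Fix $0<\eta\le1/10$. Choose a smooth function $h$ on $[0,\infty)$ with $h(0)=0$, $h'>0$ on $[0,1)$ and $h'<0$ on $(1,\infty)$, such that

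$$h(x)=2/x^2\ \text{ for }x\ge1+\eta,\qquad \int_0^{1+\eta}h(x)\frac{dx}x\le3\eta.$$

It suffices to keep $h\le2$ and to make $h$ very small on $[0,1-\eta/4]$. For small $\zeta>0$, set

$$u(\rho)=\int_0^\rho h(x/\zeta)(1-2x)\frac{dx}x,\qquad \rho_0=(1+\eta)\zeta.$$

This utility is peaked at $1/2$, and $u(\rho_0)\le3\eta$. As $\zeta\to0$, it converges uniformly on $[\eta/4,1]$ to $\int_0^\infty h\,dx/x>1-2\eta$. In particular, $u\ge0$ for small $\zeta$.

For $\alpha=1$ and $\rho\ge\rho_0$, we have $\rho v_1'=(\rho^2u')'=-2\zeta^2/\rho^2<0$. Hence $U_{\rm cool}(1)=u(\rho_0)\le3\eta$.

For $\alpha=0$, we have $\Theta=h(\rho/\zeta)(1-\rho)(1-2\rho)$, so $\Theta'<0$ on $[\zeta,1/2]$. Pick $x_1<1$ with $h(x_1)>h(1+\eta)$. For small $\zeta$, we have $\Theta'>0$ on $[0,x_1\zeta]$ and $\Theta>\Theta(\rho_0)$ on $[x_1\zeta,\zeta]$. Cooling is thus admissible, with $\rho_0=s_+(\theta_0)$ and $a_*<\zeta$. We check (3) in two cases.

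- If $s_+\le\eta/4$, then $\rho_0(1/2-s_+)\ge\zeta/2\ge a_*/2$.
- If $s_+>\eta/4$, the right side of (5) is at least $1-5\eta\ge1/2$. For small $\zeta$, this gives
$$a_*\le e^{-1/(2T)}\le T=\Theta(s_+)\le64\zeta^2\eta^{-2}(1/2-s_+)\le\rho_0(1/2-s_+).$$

Hence $U_{\rm cool}(0)=\max u\ge1-2\eta$. ∎

**Removing the tax.** In [2], $\alpha$ is also read as a tax. Take the parabola with $1/4\le\rho_0<1/3$, cool at any $\alpha$ to a small $T_1$, and then slowly lower $\alpha$ to zero. The proof of (ii) shows that this protocol is admissible, with $p_-\le1-2\rho_0$ throughout. The argument of (4) then gives a final utility tending to $1$ as $T_1\to0$. Gradually removing the tax thus brings this city to its optimum.

**Dilute cities.** Some restriction on $\rho_0$ is necessary. Take the parabola and let $\rho_0\to0$. Now $\rho_0=s_-(\theta_0)$, and the second stage has $T=O(\rho_0)$. Uniformly in that stage, $\mu(s_-)\to0$, so $b_*$ tends to the zero $2\rho_\alpha$ of $v$. Also $a_*=o(\rho_0)$, by (5). Therefore

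$$\sup_T(1-p_+)\sim\frac{\rho_0}{2\rho_\alpha},\qquad 1-p_-\sim\frac{\rho_0}{\rho_\alpha}.$$

Only $p_+$ pushes $P$, and the final density of the occupied blocks tends to $2\rho_\alpha$. Hence $U_{\rm cool}\to1-(1+2\alpha)^{-2}$. In this limit cooperation helps, and the utility of selfish agents tends to zero.

## Proof of Theorem 1

The main point is to exclude an avalanche that would empty too many blocks at once.

Constants $c,C>0$ depend only on $u$, $\rho_0$ and the protocol. We write $\asymp$ for equality up to such constants. Set

$$A=\kappa\ln\tau,\qquad \varepsilon=(A/H)^{1/3},\qquad \omega=\varepsilon^2/\sqrt A,$$

so that $\omega^2/\varepsilon=1/H$ and $1/(\varepsilon H)=\omega/\sqrt A$. We will choose $\kappa$ small, then a number $R$ large, and finally $K$ large. The last choice makes $\varepsilon$ as small, and $A/\ln H$ as large, as we wish.

### Reduction to one block

For a move from density $x'$ to density $x$, we have $\mathcal C=v_H(x+1/H)-v_H(x')$, where

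$$v_H(x)=u(x)+\alpha(Hx-1)[u(x)-u(x-1/H)]=v(x)+O(1/H).$$

Let $\pi_t$ be the empirical distribution of the block densities. A block of density $x$ gains and loses agents at rates $H\beta_t(x)$ and $H\delta_t(x)$, which are determined by $\pi_t$ and the protocol. Let $\mathcal L_t$ be the corresponding birth–death generator on the grid $\{0,1/H,\dots,1\}$. Then

$$\pi_t=\pi_0+\int_0^t\pi_s\mathcal L_s\,ds+M_t,$$

where $M$ is a martingale. Moves occur at total rate at most $QH$, and each changes $\pi$ by at most $4/Q$ in $\ell^1$. Doob's inequality and Cauchy–Schwarz bound the mean of $\sup_t\|M_t\|_1^2$ by $CH^2\tau/Q$.

For each trajectory of the city, let $\nu$ solve the *linear* equation $\dot\nu=\nu\mathcal L_t$, starting from the binomial law of one block. The difference $w=\pi-\nu-M$ satisfies $\dot w=(w+M)\mathcal L_t$. Markov evolutions contract $\ell^1$, so

$$\sup_t\|\pi_t-\nu_t\|_1\le\|\pi_0-\nu_0\|_1+CH\tau\sup_t\|M_t\|_1.$$

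The first term has mean square at most $(H+1)/Q$. Thus $\sup_t\|\pi_t-\nu_t\|_1\le1/H$, except with probability $CH^6\tau^3/Q\le1/\tau$.

Fix a trajectory satisfying this bound. The rates are now given functions of time, and $\nu_t$ is the law of an auxiliary chain $X_t$ with these rates. From here on, $\Pr$ and $E$ refer to this chain. We have $EX_t=\rho_0+O(1/H)$ and

$$\beta(x)=(1+O(1/H))\,E\,r(x,X),\qquad \delta(x)=(1+O(1/H))\,E\,r(X,x), \tag{6}$$

where

$$r(x,x')=(1-x)x'\,\sigma\Big(\frac{v(x)-v(x')}T\Big),\qquad \frac{r(x,x')}{r(x',x)}=e^{[\mu(x)-\mu(x')]/T}. \tag{7}$$

In particular, $\beta\asymp1-x$ and $\delta\asymp x$. We call $g=\ln(\beta/\delta)$ the *bias*.

### Two estimates for the chain

**Lemma 1 (walls).** *Let $x_0(t)$ be $H^{-2}$-Lipschitz and let $1/H\le\gamma\le1$. Suppose that, during a time interval of length at most $L$, where $L\ge1$, the wall $[x_0,x_0+l]$ stays at distance at least $c$ from $0$ and $1$ and satisfies $g\le-\gamma$. Then $X$ crosses it from left to right during that interval with probability at most $CHLe^{-\gamma Hl/2}$. The mirror statement also holds.*

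*Proof.* Let $\Phi=\max(1,e^{\gamma H(x-x_0)/2})$. For $x_0+1/H\le x<x_0+l$,

$$(\partial_t+\mathcal L)\Phi\le\Big[\frac{\gamma}{2H}+H\delta\,(e^{\gamma/2}-1)(e^{-\gamma}-e^{-\gamma/2})\Big]\Phi\le0.$$

For smaller $x$, the left side is at most $CH$. Apply Dynkin's formula from the first time that $X\le x_0$ until the crossing or the end of the interval. The stopped value of $\Phi$ has mean at most $1+CHL$, and Markov's inequality concludes. ∎

**Lemma 2 (targets).** *Take either one target on the grid, or two targets with a grid point $m$ between them. In the second case, assign each $x\ne m$ to the target on its side of $m$. Suppose that, at every other interior grid point $x$, the bias directed away from its target is at most $\gamma(x)\ge0$ throughout a time interval. Put $\Gamma=\sum_x\gamma(x)$. If the interval has length at least $CH^3e^\Gamma$, then $X$ visits a target during it with probability at least $1-2^{-H}$.*

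*Proof.* Consider a segment running rightwards from a target to an endpoint $x_2$, equal to $m$ or $1$. Set $\Phi=0$ at the target, and define the increments $d(x)=\Phi(x)-\Phi(x-1/H)$ by

$$d(x_2)=1,\qquad d(x)=1+e^{\gamma(x)}d(x+1/H).$$

Then $\Phi\le H^2e^\Gamma$, and $\mathcal L\Phi\le-H\delta\le-c$ inside the segment. Treat leftward segments symmetrically.

Where two segments meet at $m$, scale up the function with the smaller value there so that the two agree. At $0$, $1$ and $m$, every jump lowers $\Phi$ by at least $1$. Thus $\mathcal L\Phi\le-c$ off the targets. From any starting point, a target is therefore reached within time $CH^2e^\Gamma$ with probability at least $1/2$. Repeat this $H$ times. ∎

### Properties of the balanced states

If $\theta_0=\infty$, put $\theta_1=c_1=1$; only the uniform stage below is then needed. Otherwise, fix $\theta_1<\theta_0$ so close to $\theta_0$ that, on $[\theta_1,1]$, there are still exactly two simple roots $s_\pm$, with $a_*<\rho_0<b_*$ and $p_-<p_+$. By compactness, $1-p_-$, $p_+$ and $p_+-p_-$ are at least $c$ there.

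The Jacobian of (1) with respect to $(a,b)$ has absolute value

$$k=(1-p)|\mu'(a)|+p|\mu'(b)|.$$

It can vanish only if $\rho_0$ equals $a_*$ or $b_*$. Hence $k\ge c$, and $a,b,\lambda$ are Lipschitz in $p$ and $\theta$.

From (1) we get

$$p(a-a_*)+(1-p)(b-s_+)=(p-p_-)(s_+-a_*).$$

Also $0\le a-a_*\le C(b-s_+)$, because $\mu'(a_*)\le-c$. Using $1-p_-\ge c$ and the symmetric argument, we find

$$b-s_+\asymp p-p_-,\qquad s_--a\asymp p_+-p,\qquad \mu(s_+)-\lambda\asymp(p-p_-)^2. \tag{8}$$

Suppose now that $p_-+\varepsilon\le p\le p_+-\varepsilon$. The three zeros $a<m<b$ of $\mu-\lambda$ are then at distance at least $2c_1\varepsilon$ from $s_\pm$, for a constant $c_1>0$. Since $|\mu'(x)|\ge c\operatorname{dist}(x,\{s_-,s_+\})$, integration gives

$$|\mu(x)-\lambda|\ge c\,\varepsilon\operatorname{dist}(x,\{a,m,b\}). \tag{9}$$

Moreover, $\mu'\le-c\varepsilon$ on the intervals $I_a,I_b$ of radius $c_1\varepsilon$ around $a,b$.

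### The uniform stage

Until $t_1=\theta_1\tau$, we have $\mu'\le-c$ near $\rho_0$. Put $V_0=E(X-\rho_0)^2$, which is initially at most $1/H$. As long as $V_0\le\omega$, Taylor's formula in (6) gives

$$g(x)=[\mu(x)-\mu(\rho_0)]/T+O(\omega).$$

Place walls on both sides of $\rho_0$, between the distances $c_1\varepsilon/10$ and $c_1\varepsilon/5$. Lemma 1 with $\gamma=c\varepsilon$, and Hoeffding's inequality for $X_0$, give

$$\Pr(|X_t-\rho_0|>c_1\varepsilon/5)\le CH\tau e^{-cA/\varepsilon}\le1/\tau. \tag{10}$$

Within this distance, $(x-\rho_0)(\beta-\delta)\le-c(x-\rho_0)^2+C\omega^2$. Hence $\dot V_0\le-cV_0+C/H$, and $V_0\le C/H<\omega$. By continuity, these estimates hold up to $t_1$. This proves the theorem for $t\le t_1$.

### The two-phase stage

Let $\chi_t(x)\in[0,1]$ be a smooth cutoff that falls from $1$ to $0$ across the middle third of $[s_-,s_+]$, with time derivative $O(1/\tau)$. Define $p(t)=E\chi(X)$, and let $a,b,\lambda$ solve (1) for this $p$. Set

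$$y=E[\chi(X)(X-a)],\qquad V=E[\chi(X)(X-a)^2+(1-\chi(X))(X-b)^2].$$

By (1), $E[(1-\chi(X))(X-b)]=-y+O(1/H)$.

We also need a continuous bound on the mass outside $I_a\cup I_b$. Let $\xi=E\varphi(\operatorname{dist}(X,\{a,b\})/c_1\varepsilon)$, where $\varphi$ is $0$ up to $1/2$, is $1$ from $1$ onwards, and is linear in between.

We claim that, for all $t\in[t_1,\tau]$,

$$|y|+V\le\omega,\qquad \xi\le H^{-10},\qquad p_-+\varepsilon\le p\le p_+-\varepsilon. \tag{11}$$

At $t_1$, the uniform stage gives $|p-P|\le1/\tau$, $|y|+V\le C/H$ and $\xi\le1/\tau$. Also, $p$ is then at distance at least $c$ from $p_\pm$. By continuity, it suffices to assume (11) up to some time and show that all three inequalities are strict up to that time.

*Step 1: the bias.* The function $\mathcal L\chi$ is bounded and vanishes on $I_a\cup I_b$. So $p$, $a$, $b$ and $\lambda$ have time derivatives $O(H^{-10})$. Taylor's formula gives

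$$E\psi(X)=p\psi(a)+(1-p)\psi(b)+O(\omega\|\psi\|_{C^2}). \tag{12}$$

Apply this to $r(x,\cdot)/(1-x)$ and $r(\cdot,x)/x$. Since $\mu(a)=\mu(b)$, equations (6) and (7) yield, uniformly in $x$,

$$g(x)=[\mu(x)-\lambda]/T+O(\omega). \tag{13}$$

*Step 2: the moments.* Write $Y=x-a$ on $I_a$ and $Y=x-b$ on $I_b$. On these intervals, (13) gives

$$Y(\beta-\delta)\le-c\varepsilon Y^2+C\omega|Y|\le-\tfrac c2\varepsilon Y^2+C/H.$$

Hence $\dot V\le-c\varepsilon V+C/H$, and $V\le C/(\varepsilon H)$.

To control $y$, let $j(x,x')=r(x,x')-r(x',x)$ and let $X'$ be an independent copy of $X$. By (6) and the antisymmetry of $j$,

$$\dot y=E[\chi(X)j(X,X')]+O(1/H)=E[\chi(X)(1-\chi(X'))j(X,X')]+O(1/H).$$

By (7), $j$ vanishes at $(a,b)$, where its gradient is $T^{-1}r(b,a)\,(\mu'(a),-\mu'(b))$. Therefore

$$\dot y=-T^{-1}r(b,a)\,k\,y+O(V+1/H).$$

The restoring rate is at least $c$, even when one phase is almost unstable. It follows that $|y|+V\le C/(\varepsilon H)=C\omega/\sqrt A<\omega$.

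*Step 3: the mass outside the two phases.* Suppose first that $t\ge t_1+H^4$. During $[t-H^4,t]$, the parameters and $\lambda$ vary by $O(H^{-6})$, so (13) holds with their values frozen.

Apply Lemma 2 with the grid points nearest to $a,m,b$. By (9), the bias points away from the target only within distance $C\omega/\varepsilon$ of these points, and there it is at most $C\omega$. Thus $\Gamma\le CH\omega^2/\varepsilon=C$, and $X$ visits a target with probability at least $1-2^{-H}$.

Now place walls between the distances $c_1\varepsilon/4$ and $c_1\varepsilon/2$ from $a$ and $b$. By (9) and (13), Lemma 1 applies with $\gamma=c\varepsilon^2$. If $t<t_1+H^4$, we use the same walls, with (10) in place of Lemma 2. In both cases,

$$\xi\le2^{-H}+1/\tau+CH^5e^{-cA}<H^{-10}.$$

*Step 4: stable blocks are not abandoned.* Suppose that $p\ge p_-+R\varepsilon$ throughout $[t,t']$. By (8) and (13), we have $g\ge cR^2\varepsilon^2$ on a wall of width $cR\varepsilon$ just to the left of $s_+$. The probability of passing from $I_b$ to $I_a$ is therefore at most $CH\tau e^{-cR^3A}$. This is at most $1/\tau$ once $R$ is large in terms of $\kappa$. Hence

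$$p(t')\le p(t)+3H^{-10}. \tag{14}$$

Symmetrically, if $p\le p_+-R\varepsilon$ throughout $[t,t']$, then

$$p(t')\ge p(t)-3H^{-10}. \tag{15}$$

*Step 5: the limit of stability is never reached.* We first show that $p\le p_-+3\varepsilon$ cannot hold for a duration $\sqrt\tau$. If it did, (8) and (13) would give, with frozen parameters,

$$g(x)=[\mu(x)-\mu(s_+)]/T+O(\varepsilon^2).$$

The function $\mu-\mu(s_+)$ has a simple zero at $a_*$, a double zero at $s_+$, and no other zero. Take the grid point nearest to $a_*$ as the only target. The bias away from it is at most $C\varepsilon^2$, and is positive on at most $CH\varepsilon$ grid points. Thus $\Gamma\le CA$, with $C$ independent of $\kappa$.

Choose $\kappa$ so that $e^\Gamma\le\tau^{1/4}$. By Lemma 2, $X$ reaches the target with probability at least $1-2^{-H}$. A wall of constant width and strength between $a_*$ and $s_-$ then keeps it below $s_-$, except with probability $CH\tau e^{-cH}$. So $p$ would be arbitrarily close to $1$ for large $K$. This contradicts $p\le p_-+3\varepsilon\le1-c$.

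Now suppose that $p-p_-$ falls to $2\varepsilon$, and consider its last passage from $3\varepsilon$ before it first does so. This passage lasts less than $\sqrt\tau$, and (15) applies during it. The decrease of $p-p_-$ is then at most $3H^{-10}+C/\sqrt\tau<\varepsilon$, a contradiction. The same argument applies at $p_+$. Thus

$$p_-+2\varepsilon<p<p_+-2\varepsilon,$$

and (11) holds up to $\tau$.

*Step 6: comparison with $P$.* Suppose that $p>P+R\varepsilon$ at time $t'$, and let $t$ be the last earlier time of equality. On $[t,t']$ we have $p\ge p_-+R\varepsilon$, so (14) holds. We also have $P<p\le p_+$, so $P$ does not decrease. Hence $p-P\le R\varepsilon+3H^{-10}$ at $t'$.

The opposite bound follows from (15). Combining $|p-P|\le(R+1)\varepsilon$ with (12), the Lipschitz dependence of $a,b$ on $p$, and $\|\pi-\nu\|_1\le1/H$ proves the theorem. ∎

The order of the error in Theorem 1 cannot be improved. Whenever $P=p_-$, Step 5 gives $p-P>2\varepsilon$, which the test function $\psi=\chi$ detects.

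## Link to earlier models

In urban economics, it is a classical observation that cities below their optimal size are unstable under free migration, while oversized cities can be stable [6]. Stability alone thus leaves a range of outcomes, with the optimum at one end. Theorem 2 gives conditions under which the noisy dynamics selects that end.

Within the block model, Jensen et al. [3] reach the optimum by adding a few altruists. Su, Xiong and Zhang [7] found that egoists alone can reach it when the blocks form a star network, so that moves pass through a hub. Our result needs neither altruists nor a restriction on moves.

The hysteresis rule in Theorem 1 has precedents in materials science. It describes many-particle battery electrodes [8], and Mielke and Truskinovsky [9] derived such a rule for bistable elements with quenched disorder. The closest work is that of Herrmann, Niethammer and Velázquez, on a Fokker–Planck equation with a fixed double-well potential and a driven mean. They proved a hysteresis limit for exponentially slow driving [10], and predicted formally that subexponential driving moves the thresholds to the limits of stability [11]. We borrow their picture of two narrow peaks exchanging mass. Their theorem does not apply to a finite, closed population with the rates (7), cooled in polynomial time, which is why a separate proof was needed.

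Our assumptions exclude the triangular utility used as an illustration in [2]. Theorem 2(i) covers any smooth peaked rounding of it, on an interval of densities that depends on the rounding. The exponent $K$ depends on the final temperature, and we have not tried to optimize it or the required number of blocks.

## Conclusion

The block potential of [2] governs both the stationary city and the slowly cooled one. The stationary city is fixed by a common tangent to the potential, which at low noise selects the preferred density when $\alpha=1$. In the range of Theorem 2(i), the cooled city either stays uniform or is fixed by an inflection point of the potential, which lies at the preferred density only when $\alpha=0$. Whether cooperation improves the collective outcome therefore depends on the time available and on the mean density, as well as on the preferences of the agents.
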